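\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}

\newcommand{\minbalance}{{\sc MinBalance}}
\newcommand{\nbradj}{{\sc NbrAdjust}}
\newcommand{\reorder}{{\sc Reorder}}
\newcommand{\peel}{{\sc Peel}}
\newcommand{\park}{{\sc Park}}
\newcommand{\balance}{{\sc Balance}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Half a move per update: optimal randomized balancing of
  range-partitioned data in the limit of large imbalance ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Range partitioning keeps keys in order, but keys must then move
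  between nodes to keep the loads balanced. The algorithms of Ganesan,
  Bawa and Garcia-Molina and of Chawachat and Fakcharoenphol bound the
  ratio of the maximum load to the minimum load with a constant
  amortized number of moves per update. We ask how small this constant
  can be when a large ratio $\sigma$ is tolerated. We prove that, as
  the number of nodes and then $\sigma$ tend to infinity, the optimal
  number of moves per insertion or deletion tends to $1$ for
  deterministic algorithms. For randomized algorithms against an
  oblivious adversary, the optimal expected number tends to $1/2$. The
  lower bounds use only insertions from a dense key space. Our
  algorithms use global information, are non-recursive, and relocate at
  most one node per update. They guarantee the ratio, up to an additive
  constant, for every outcome of their random choices.
\end{abstract}

\section{Introduction}

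A Peer-to-Peer (P2P) system that supports range searching usually gives
each node an interval of the key space. Insertions and deletions may
concentrate in a few intervals, so the system has to redraw the
intervals from time to time and move keys accordingly. Two numbers
describe an algorithm for this task: the imbalance ratio between the
largest and smallest loads, and the number of keys moved per update.

Ganesan, Bawa and Garcia-Molina~\cite{GBG} showed that both numbers can
be constant, with a recursive algorithm of ratio $4.237$. Chawachat and
Fakcharoenphol~\cite{CF} removed the recursion. Their algorithm has
ratio $7.464$ and calls each of the two primitive operations, {\nbradj}
and {\reorder}, at most once per update.

Both algorithms have a parameter that lets the ratio grow, and a larger
ratio makes balancing steps rarer. However, each step then moves more
keys; the cost bound proved in~\cite{CF} in fact tends to infinity with
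the parameter. This leaves a basic question open. If we tolerate a large
constant ratio, can the data movement be made negligible? If not, how
much of it is unavoidable?

In this paper, we determine the unavoidable amount. Let
$\gamma_{\rm det}(\sigma,n)$ be the optimal amortized number of moves per
update of a deterministic online algorithm with ratio $\sigma$ on $n$
nodes and a dense key space. Let $\gamma_{\rm rand}(\sigma,n)$ be the
optimal expected number for randomized algorithms, when the updates are
chosen in advance. We prove that, for all sufficiently large $\sigma$ and
all $n\geq\sigma$,
\begin{align}
1-\frac{\sigma}{n}\ &\leq\ \gamma_{\rm det}(\sigma,n)\ \leq\
  1+O\bigl(\sigma^{-1/4}\bigr),\label{eq:maindet}\\
\frac12+\frac1{8\sigma^2}-\frac{2\sigma}{n}\ &\leq\
  \gamma_{\rm rand}(\sigma,n)\ \leq\
  \frac12+O\bigl((\log\sigma/\sigma)^{1/5}\bigr).\label{eq:mainrand}
\end{align}
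Thus, in the limit, randomization saves exactly half of the data
movement. On large networks, a ratio polynomial in $1/\epsilon$ is both
necessary and sufficient for cost $1/2+\epsilon$.

Like the algorithm of~\cite{CF}, ours calls each primitive operation at
most once per update. It empties one node and then places that node by
one of two operations.

\begin{enumerate}
\item {\bf The {\peel} operation} gives the node a short block of keys
  from one end of a heavily loaded node. A sparse random sample of the
  keys, called the markers, decides when and at which end this happens.
\item {\bf The {\park} operation} is used when the node was emptied
  because its load was too low and no other node needs help. It gives
  the node very few keys, at a place that the adversary cannot predict.
\end{enumerate}

\textbf{Overview of the techniques.} Suppose that every new marker cuts
its node in two and sends away the part to its right. A key moves for the
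first time only when a later marker becomes its nearest marker on the
left. Now insert the markers into a binary search tree in order of
arrival. A marker suffers this event exactly when it gets a left child.
Under the mirrored rule, it suffers the corresponding event when it gets
a right child. A vertex of a tree has fewer than one child on average,
and the markers are a fair sample of the keys. So, if one coin flip
chooses between the two rules, at most half of the keys ever move, in
expectation. Sending the keys away in short blocks makes repeated moves
rare. Most of the work goes into keeping the constant $1/2$ when there
are deletions, when the average load changes, and when all $n$ nodes must
stay loaded.

For the matching lower bound, the keys follow a random binary search.
When a key arrives, nobody knows on which side of it the later keys will
fall, and so it starts at a wrong node half of the time.

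\textbf{Organization.} Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:insert} treats
the insert-only case. It proves both lower bounds and shows that the
algorithm of~\cite{CF} already approaches the deterministic one.
Section~\ref{sec:general} presents and analyzes our algorithms for
insertions and deletions. Section~\ref{sec:real} discusses the costs that
the model does not count.

\section{Related work}
\label{sec:related}

The model comes from Ganesan {\em et al.}~\cite{GBG}. Karger and
Ruhl~\cite{KR} use similar operations in a protocol where nodes contact
random partners; there, randomness replaces global load information.
Chawachat and Fakcharoenphol~\cite{CF} bound the number of operations per
update, and we borrow their device of dividing the analysis into phases
in which a load scale does not decrease. Other structures with balancing
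guarantees include P-Ring~\cite{PRing}, which reaches imbalance
$2+\epsilon$ in a stable system using helper peers, and the
D$^2$-tree~\cite{D2}. To our knowledge, none of these works determines
the optimal constant in the data movement, or separates randomized from
deterministic algorithms in this measure.

Using random keys as boundaries is an old idea. It underlies skip
lists~\cite{Pugh}, treaps~\cite{SA} and their blocked
versions~\cite{SS}. The closest result of this kind is by Bender,
Farach-Colton, Goodrich and Koml\'os~\cite{BFGK}. They maintain a
history-independent partition of an ordered set into groups whose sizes
are within constant factors of a given size, at constant expected cost
against an oblivious adversary. Their number of groups varies, and their
goal is privacy. Splitting rules for B-trees have also been studied for
their space utilization; see~\cite{Frag} and the references there.

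We use three standard tools: Yao's averaging argument~\cite{Yao}, the
transfer of a count from a random sample to the whole set in the style of
Clarkson and Shor~\cite{CS}, and the key of minimum random rank as a
stable random choice~\cite{Broder}.

\section{Problem setup, cost model and the algorithm of Chawachat and
  Fakcharoenphol}
\label{sec:model}

\subsection{Problem setup}

Keys are distinct rational numbers. The key space is divided into $n$
intervals, one for each of $n\geq2$ nodes. The load $L(u)$ of a node $u$
is the number of keys in its interval. We write $m$ for the current
number of keys, and $\Max$ and $\Min$ for the largest and smallest loads.
Every node starts with $c_0\geq1$ keys.

An {\em update} inserts or deletes one key at the node whose interval
contains it. A key that is deleted and inserted again counts as a new
key. After each update the algorithm, which does not know the future, may
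change the intervals and the order of the nodes. As in~\cite{CF}, it has
{\em imbalance ratio} $\sigma\geq1$ if it always finishes with
\[
\Max\leq\sigma\cdot\Min+c_1,
\]
where $c_1$ does not depend on $n$ or on the updates. A randomized
algorithm must satisfy this for every outcome of its random choices. In
particular,
\begin{equation}\label{eq:loads}
\Max\leq \sigma m/n+c_1\qquad\mbox{and}\qquad \Min\geq (m/n-c_1)/\sigma .
\end{equation}
We write $a^+=\max(a,0)$. Logarithms are to base $2$.

\subsection{The cost}

Moving one key from one node to another costs one unit. The update itself
is free. (In~\cite{CF} it costs one unit, which adds $1$ to all the
bounds.) An algorithm has {\em amortized cost} $\gamma$ if its expected
cost on every fixed sequence of $N$ updates is at most $\gamma N+C$, where
$C$ does not depend on the sequence. As in the main analyses
of~\cite{GBG,CF}, a central server supplies global information for free.

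Our lower bounds hold for arbitrary changes of the partition. Our
algorithms use only the following two steps.

A {\em handover} is a {\nbradj} in which a node gives its whole interval,
with all its keys, to a neighbor.

In a {\reorder}, the node that has just been emptied relocates next to
another node, the {\em giver}, and takes a block of keys from the left or
right end of the giver's interval.

\subsection{The algorithm of Chawachat and Fakcharoenphol}

For insertions, the {\minbalance} algorithm of~\cite{CF} has one parameter
$\alpha$. Suppose that an insertion at $u$ makes $L(u)>\alpha\cdot\Min$.
Then a minimum-loaded node $v$ hands over to its lighter neighbor,
relocates, and takes $\lfloor L(u)/2\rfloor$ keys from $u$. For
$\alpha\geq1+\sqrt5$ and insert-only sequences, $\Min$ never decreases and
$\Max\leq(\alpha+2)\Min$ holds after every update and its balancing
step~\cite[Lemma~1 and Theorem~1]{CF}. We use these facts only in
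Theorem~\ref{thm:minbalance}.

\section{The insert-only case}
\label{sec:insert}

In this section, $n$, $\sigma$, $c_0$ and $c_1$ are fixed, and the number
$N$ of insertions tends to infinity.

\subsection{Cost of deterministic algorithms}

\begin{theorem}\label{thm:detlower}
  Every deterministic algorithm with imbalance ratio $\sigma$ has
  amortized cost at least $1-\sigma/n$, even on insert-only sequences.
\end{theorem}

\begin{proof}
  Fix a node $u$. By~(\ref{eq:loads}), after $O(1)$ insertions $u$ always
  holds at least two keys. From then on, insert each key between two keys
  that $u$ currently holds. Node $u$ receives $N-O(1)$ keys and ends with
  at most $\sigma N/n+O(1)$ keys. The others have been moved.
\end{proof}

The same proof applies to a randomized algorithm if the adversary can see
the partition. A direct potential argument shows that {\minbalance}
approaches this bound as $\alpha$ grows.

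\begin{theorem}\label{thm:minbalance}
  Suppose $\alpha\geq4$. On insert-only sequences, {\minbalance} has
  amortized cost at most $(\alpha+6)/(\alpha-3)$.
\end{theorem}

\begin{proof}
  Let $\Phi=\sum_u(L(u)-\theta)^+$, where $\theta=\alpha\cdot\Min/2$ is held
  fixed during each balancing step. Initially $\Phi=0$. An insertion adds
  at most $1$, and the growth of $\theta$ adds nothing.

  Consider a step with $\Min=\mu\geq1$, and let $L$ be the load of $u$ when
  it is split. Since $u$ may also receive the handover,
  $\alpha\mu<L\leq(\alpha+2)\mu+1+\mu\leq(\alpha+4)\mu$. The step therefore
  costs at most $\mu+L/2\leq(\alpha+6)\mu/2$. The handover raises $\Phi$ by
  at most $\mu$. The split replaces the term $L-\theta$ by two terms of sum
  at most $L-2\theta+1/2$. So $\Phi$ drops by at least
  $\theta-1/2-\mu\geq(\alpha-3)\mu/2$.
\end{proof}

\subsection{Cost of randomized algorithms}

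Let $J_1$ be a bounded open interval with rational endpoints that contains
no initial key. The $t$-th inserted key $x_t$ is the midpoint of $J_t$. We
then draw an independent fair sign $\xi_t$. The interval $J_{t+1}$ is the
open right half of $J_t$ if $\xi_t=+1$, and the open left half otherwise. A
subscript $t$ on $m$, $\Max$ or $\Min$ refers to the end of the $t$-th
update.

\begin{lemma}\label{lem:bisect}
  Run a deterministic algorithm with imbalance ratio $\sigma$ on this
  sequence, and let $0\leq a<b$. The expected number of keys among
  $x_{a+1},\ldots,x_b$ that are moved by the end of update $b$ is at least
  \[
  \tfrac12\left(b-a-\sqrt{n(b-a)}-\sigma m_b/n-c_1\right).
  \]
\end{lemma}

\begin{proof}
  For a node $u$, let $T_u$ be the set of times $t\in(a,b]$ at which $x_t$
  is inserted into $u$, and let $S_u=\sum_{t\in T_u}\xi_t$. Whether
  $t\in T_u$ is determined by $\xi_1,\ldots,\xi_{t-1}$. Hence
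  $\E[S_u^2]=\E|T_u|$, and the Cauchy--Schwarz inequality gives
  $\E\sum_u|S_u|\leq\sqrt{n(b-a)}$.

  Call $\xi_t$ the sign of $x_t$. Of each sign, at least $(|T_u|-|S_u|)/2$
  of the keys under consideration were inserted into $u$. Every positive
  key is smaller than every negative key, so at most one node holds both
  signs after update $b$. Every other node has lost all its keys of some
  sign. The exceptional node holds at most $\Max_b/2$ keys of some sign.
  Thus at least $\sum_u(|T_u|-|S_u|)/2-\Max_b/2$ keys have been moved. Take
  expectations and use~(\ref{eq:loads}).
\end{proof}

This already gives the constant $1/2$. Older keys contribute a little more.

\begin{theorem}\label{thm:randlower}
  Every randomized algorithm with imbalance ratio $\sigma$ has amortized
  cost at least $\frac12+\frac1{8\sigma^2}-\frac{2\sigma}{n}$, even on
  insert-only sequences.
\end{theorem}

\begin{proof}
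  Fix the random choices of the algorithm and let
  $a=\lfloor N/(4\sigma^2)\rfloor$. Lemma~\ref{lem:bisect}, applied to
  $(0,a]$ and to $(a,N]$, accounts for at least $N/2-\sigma(N+a)/(2n)-o(N)$
  moves in expectation.

  Call the keys present after update $a$ {\em early}. We have not counted
  their moves after update $a$. All later keys lie in $J_{a+1}$, which
  contains no early key. At the end, therefore, at most two nodes hold both
  early and later keys, and at most $m_a/\Min_N$ nodes hold only early keys.
  By~(\ref{eq:loads}), the number of early keys that do not move after
  update $a$ is at most
  \[
  \left(\frac{m_a}{\Min_N}+2\right)\Max_a\leq
  \frac{\sigma^2a^2}{N}+\frac{2\sigma a}{n}+o(N)\leq
  \frac a4+\frac{2\sigma a}{n}+o(N).
  \]
  Since $a\leq N/4$, the expected total cost is at least
  \[
  \frac N2+\frac{3a}4-\frac{\sigma(N+5a)}{2n}-o(N)\geq
  \left(\frac12+\frac1{8\sigma^2}-\frac{2\sigma}n\right)N-o(N).
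  \]
  The error term does not depend on the random choices that we fixed.
  Averaging over them shows that some fixed sequence of $N$ insertions has
  at least this expected cost.
\end{proof}

\section{The algorithm for the general case}
\label{sec:general}

We now allow both insertions and deletions. Fix a power of two $K\geq16$.
Throughout the analysis, we consider a fixed sequence of $N$ updates.

\subsection{Scale, markers and dividers}

\textbf{The scale.} The algorithm keeps a rough estimate $\lambda$ of the
average load, called the {\em scale}. It starts at $\lambda_0=c_0K^3$. Just
before an insertion, we double $\lambda$ if $m=n\lambda$. Just before a
deletion, we halve $\lambda$ if $\lambda>\lambda_0$ and $m=n\lambda/K$. Thus,
at all times,
\begin{equation}\label{eq:scale}
m\leq n\lambda,\qquad\mbox{and}\qquad m\geq n\lambda/K\ \mbox{ if }\lambda>\lambda_0 .
\end{equation}
The scale determines four integers $\ell<h<q<B$:
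\[
\ell=\frac h2,\qquad h=\frac{\lambda}{K^2},\qquad q=K\lambda,\qquad
B=8K^3\lambda\log K .
\]
We try to keep all loads between $\ell$ and $B$. A {\park} moves $h$ keys and
a {\peel} moves $q$ keys.

A {\em period} is a maximal run of updates with the same scale. A {\em phase}
begins at the start or at a halving, and lasts until the next halving. Inside
a phase the scale does not decrease. Periods and phases depend only on the
update sequence.

\begin{lemma}\label{lem:scale}
  Every period except possibly the last has at least $8n$ updates. The sum of
  the new values of $n\lambda$ is at most $4N$ over all doublings, and at most
  $2N$ over all halvings. The total number $M$ of keys present at the
  beginnings of the phases is at most $c_0n+4N/K$.
\end{lemma}

\begin{proof}
  The first period starts with $m=c_0n$ and can end only by a doubling. Any
  other period of scale $\lambda$ starts with $m=n\lambda/2$ or
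  $m=2n\lambda/K$. The scale changes again only at $m=n\lambda$ or
  $m=n\lambda/K$. So a completed period has at least $n\lambda/K\geq8n$
  updates, and at least $n\lambda/2$ if it ends by a doubling to $2\lambda$.
  This gives the bound $4N$.

  A doubling raises the scale by half of its new value, and a halving lowers
  it by its new value. Since the scale never falls below its initial value, the
  bound $2N$ follows. Finally, each phase after the first starts with
  $2n\lambda/K$ keys.
\end{proof}

\textbf{Markers.} Every key $x$ gets an independent uniform {\em rank}
$r(x)\in[0,1]$. Let $b(x)$ be the scale when $x$ is inserted, with
$b(x)=\lambda_0$ for the initial keys. Let $\hat b(x)$ be the point of the
current interval $[\lambda/K,\lambda]$ nearest to $b(x)$. The key $x$ is
currently a {\em marker} if
\[
r(x)\leq\frac1{K^3\,\hat b(x)} .
\]
At any fixed time, the keys are markers independently, with probabilities
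between $1/(K^3\lambda)$ and $1/(K^2\lambda)$. A doubling may unmark keys, but
it never marks one.

\textbf{Dividers.} Each node has a {\em divider}, which is a position between
two consecutive keys of the node or at one of its ends. A key is a {\em stray}
if a marker of the same node lies strictly between that key and the divider.
On each side of the divider, the strays are the outermost keys. A node is
{\em ripe} if its load is at least $2q$ and it has at least $q$ strays on one
side.

Initially, and whenever a node relocates, its divider is put at its left end.
Keys received in a handover are attached beyond the node's old keys and its
divider. A key inserted into the gap that holds the divider is placed to the
right of the divider.

There is one more rule. At the start we flip a single fair coin, whose outcome
is {\em left} or {\em right}.
\begin{quote}
  When a newly inserted key $y$ is a marker and is not a stray, the divider of
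  its node moves next to $y$, on the side given by the coin.
\end{quote}
We say that a present key $x$ is {\em hit from the left} when a marker $y<x$ is
inserted and no marker lies strictly between $y$ and $x$. A hit from the right
is defined symmetrically. Hits depend only on the updates and the ranks.

\begin{lemma}\label{lem:stray}
  Inside a phase, a key that remains in a node can turn from a non-stray into a
  stray only when a marker inserted into that node hits it from the side given
  by the coin.
\end{lemma}

\begin{proof}
  Removing keys, unmarking keys, inserting a non-marker and receiving a
  handover do not put a marker between an old key and the divider. Suppose that
  a marker $y$ is inserted. If $y$ is a stray, all keys beyond it were strays
  already.

  Otherwise no marker lies between $y$ and the old divider, so every old marker
  is on the same side of the new divider as of the old one. A key $x$ can
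  therefore become a stray only if $y$ is the sole marker between $x$ and the
  new divider. If the coin says left, this means that $y<x$ and that no marker
  lies between them. The other outcome is symmetric.
\end{proof}

\subsection{The Peel and Park operations}

There are two ways to empty a node. In a {\em merge}, we take two adjacent
nodes of least total load, and the lighter one hands over to the other. There
are $\lfloor n/2\rfloor$ disjoint adjacent pairs, so by~(\ref{eq:scale}) the
chosen pair holds at most $3\lambda\leq q$ keys. Hence a merge costs at most
$3\lambda/2$, and it involves no node of load above $q$. In an {\em eviction},
a minimum-loaded node hands over to a neighbor.

The emptied node $v$ is then placed by one {\reorder}. Let $u$ be the node at
which the update occurred.

{\peel}$(v)$: {\em If $\Max>B$, then $v$ takes the $q$ rightmost keys of a
maximum-loaded node. Otherwise $u$ is ripe, and $v$ takes the $q$ outermost
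keys on a side of $u$ with at least $q$ strays.} We call these an {\em overflow
peel} and a {\em regular peel}, respectively.

{\park}$(v)$: {\em Let $g$ be the present key of least rank. Starting with the
node that holds $g$, scan the nodes cyclically to the right. Node $v$ takes the
$h$ leftmost keys of the first node with load at least $2h$.} We park only when
$\lambda>\lambda_0$. Then $m\geq Khn$, so such a node exists.

The procedure {\balance} runs once after each update.

\begin{algorithm}[ht] {\bf Procedure} {\balance} $(u)$
  \begin{algorithmic}[1]
    \IF{the update is an insertion, and $\Max>B$ or $u$ is ripe}
    \STATE Empty a node $v$ by a merge, and call {\peel}$(v)$.
    \ELSIF{$\lambda>\lambda_0$ and $\Min<\ell$}
    \STATE Empty a node $v$ by an eviction.
    \STATE If now $\Max>B$, call {\peel}$(v)$; otherwise call {\park}$(v)$.
    \ELSIF{$\Max>B$}
    \STATE Empty a node $v$ by a merge, and call {\peel}$(v)$.
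    \ENDIF
  \end{algorithmic}
\end{algorithm}

After a peel, $v$ has $q$ keys and the giver has at least $q$. After a park,
$v$ has $h$ keys and the giver has at least $h$.

\subsection{Analysis of the imbalance ratio}
\label{sec:ratio}

This subsection uses no randomness. About $\ell$ and $B$, it uses only that
they are integers proportional to $\lambda$ with $1\leq\ell\leq h/2$ and
$B\geq2q$. We compare states in which {\balance} has finished.

\begin{lemma}\label{lem:period}
  Inside a period, $\max(\Max,B)$ never increases, and $\Max\leq B$ once $8n$
  updates have been processed. If the period has $\lambda>\lambda_0$, then also
  $\min(\Min,\ell)$ never decreases, and $\Min\geq\ell$ once $8n$ updates have
  been processed.
\end{lemma}

\begin{proof}
  Let $T=\max(\Max,B)$ before an update. A merge or a {\reorder} raises no load
  above $q$. If an insertion raises a load above $T$, that node is the unique
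  maximum, and line~2 removes $q$ keys from it. Just before an eviction, all
  loads are at most $T$. If the receiver then exceeds $T$, it does so by less
  than $\ell$ and is the unique maximum, so line~5 removes $q$ keys from it.
  Thus $\max(\Max,B)$ does not increase.

  Both nodes of a {\reorder} end with at least $h$ keys. So a load can fall
  below $\min(\Min,\ell)$ only by a deletion. That node is then the unique
  minimum, and it is evicted if $\lambda>\lambda_0$.

  It remains to find, among the first $8n$ updates, one at which {\balance}
  does nothing. The sum $\sum_w(L(w)-q)^+$ starts at no more than $n\lambda$.
  An update and its handover raise it by at most $\ell$, a park does not raise
  it, and a peel lowers it by $q$. So there are at most
  $(n\lambda+8n\ell)/q<n$ peels. The sum $\sum_w(h-L(w))^+$ starts at no more
  than $nh$. An update raises it by at most $1$, and {\balance} never raises
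  it. A call with an eviction lowers it by at least $h/2$. Since $h\geq16$,
  there are at most $2(nh+8n)/h\leq3n$ evictions. Hence some update has neither
  a peel nor an eviction.
\end{proof}

\begin{theorem}\label{thm:ratio}
  The algorithm has imbalance ratio $4B/\ell=64K^5\log K$, with an additive
  constant that depends only on $K$ and $c_0$.
\end{theorem}

\begin{proof}
  By Lemmas~\ref{lem:scale} and~\ref{lem:period}, every completed period ends
  with $\Max\leq B$, and also with $\Min\geq\ell$ if its scale exceeds
  $\lambda_0$. The scales of consecutive periods differ by a factor of two, and
  initially $\Max\leq B$. By Lemma~\ref{lem:period}, we therefore always have
  $\Max\leq2B$, and we have $\Min\geq\ell/2$ whenever $\lambda\geq4\lambda_0$.
  When $\lambda\leq2\lambda_0$, the bound $2B$ is at most a constant depending
  on $K$ and $c_0$.
\end{proof}

\subsection{Cost of the algorithm}

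\subsubsection{Overview of the analysis}

Let $P$ be the number of keys moved by peels. Let $F$ be the sum, over all
evictions, of the value of $h$ at the eviction. Every merge is followed by a
peel, so merges cost at most $3P/(2K)$. Evictions cost at most $F/2$, and parks
cost at most $F$. Hence
\begin{equation}\label{eq:total}
\mbox{total cost}\ \leq\ \left(1+\frac3{2K}\right)P+\frac32F .
\end{equation}
We first count the hits, which give the main term $N/2$. We then charge the
other peeled keys to rare events. Finally, we show that $\E[F]=O(N/K)$.

\subsubsection{The number of hits}

The next lemma replaces the count of children in a binary search tree when
there are deletions.

\begin{lemma}\label{lem:list}
  Suppose that an initially empty ordered list undergoes a total of $k$
  insertions and deletions. Call the left (right) side of an element {\em used}
  once a new element has been inserted immediately to its left (right). Then at
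  most $k$ sides are ever used.
\end{lemma}

\begin{proof}
  Call the gap between two consecutive elements {\em double} if both sides
  facing it are unused. An insertion uses two new sides only if it falls into a
  double gap, which it destroys. It creates no double gap. A deletion creates
  at most one. So the insertions that use two new sides are no more numerous
  than the deletions.
\end{proof}

Let $H$ be the number of inserted keys that are hit, during the phase of their
insertion, from the side given by the coin.

\begin{lemma}\label{lem:hits}
  $\E[H]\leq N/2+8N/K$.
\end{lemma}

\begin{proof}
  Consider a phase whose last scale is $\Lambda$. For $i\geq0$, its $i$-th
  {\em era} consists of its updates with scale in
  $(\Lambda/K^{i+1},\Lambda/K^i]$. By~(\ref{eq:scale}), the eras with $i\geq1$
  end with at most $\sum_{i\geq1}n\Lambda/K^i\leq2n\Lambda/K$ keys in total. If
  the phase has such an era, then $\Lambda$ is the new value at a doubling
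  inside the phase. By Lemma~\ref{lem:scale}, these keys number at most $8N/K$
  over all phases. Every other key counted by $H$ is hit during the era of its
  insertion.

  Fix an era with $k$ updates, and let $S$ be the set of keys inserted in it.
  For $x\in S$, put $s(x)=K^3b(x)$. We have $\hat b(x)=b(x)$ throughout the era,
  so the status of $x$ does not change. Let $Z_x$ be the indicator that $x$ is a
  marker; then $\E[Z_x]=1/s(x)$. Let $f(x)\in\{0,1,2\}$ be the number of sides
  from which $x$ is hit in the era. Let $e(x)\in\{1,2\}$ be the number of updates
  of the era that insert or delete $x$.

  For $\theta>0$, consider the list of the present markers $x\in S$ with
  $s(x)\geq\theta$. Suppose that a member $x$ is hit by $y$. Since $y$ is inserted
  later in the same phase, $s(y)\geq s(x)$, so $y$ also joins the list. No marker
  separates $y$ from $x$, so this side of $x$ is used. Lemma~\ref{lem:list} gives
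  \[
  \sum_{x\in S:\,s(x)\geq\theta}Z_xf(x)\ \leq\sum_{x\in S:\,s(x)\geq\theta}Z_xe(x).
  \]
  Integrating over $\theta$, we obtain
  \[
  \sum_{x\in S}s(x)Z_xf(x)\leq\sum_{x\in S}s(x)Z_xe(x).
  \]
  The number $f(x)$ depends only on the ranks of keys other than $x$, so it is
  independent of $Z_x$. Taking expectations gives
  $\sum_x\E[f(x)]\leq\sum_xe(x)\leq k$. The coin is independent of the ranks, so
  in expectation at most $k/2$ keys of $S$ are hit in the era from the side given
  by the coin. Summing over all eras proves the lemma.
\end{proof}

\subsubsection{The cost of Peel}

Consider the sorted order of all keys just after a key $x$ is inserted. The
insertion is {\em crowded} if $x$, or some key at most $2q$ positions from $x$,
is a marker. It is {\em lonely} if $x$ is immediately preceded or immediately
followed by $B/8$ consecutive non-markers. The probabilities of these two events
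are at most
\[
\frac{4q+1}{K^2\lambda}\leq\frac5K\qquad\mbox{and}\qquad
2\left(1-\frac1{K^3\lambda}\right)^{B/8}\leq2e^{-\log K}\leq\frac2K .
\]
Let $U$ be the number of crowded or lonely insertions. Let $Q$ be the sum of the
current values of $q$ over all insertions of markers. A new key is a marker with
probability $1/(K^3\lambda)$, so
\begin{equation}\label{eq:UQ}
\E[U]\leq7N/K\qquad\mbox{and}\qquad\E[Q]\leq N/K^2 .
\end{equation}

An {\em arrival} is the entry of a key into a node by an insertion or a handover.
We regard the keys of a handover as arriving one at a time. An insertion is
{\em good} if it is neither crowded nor lonely, and its call to {\balance} makes
no peel. All other arrivals are {\em bad}. Let $X$ be the number of bad arrivals.
Handovers move at most $3P/(2K)+F/2$ keys. Since $q\geq2K$, there are at most
$P/(2K)$ peels. Thus
\begin{equation}\label{eq:X}
X\leq 2P/K+F/2+U .
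\end{equation}

\begin{lemma}\label{lem:good}
  Just after a good insertion of $x$ into $u$, the key $x$ is not a stray and
  $L(u)\leq B/2$.
\end{lemma}

\begin{proof}
  No peel follows, so $u$ is not ripe. Suppose that $x$ is a stray. Either
  $L(u)<2q$, or there are fewer than $q$ strays on the side of $x$. In both cases,
  the marker nearest to the divider on that side is within $2q$ positions of $x$.
  Then the insertion is crowded, a contradiction.

  Suppose that $L(u)>B/2$. Since $B/2\geq2q$, each side has fewer than $q$ strays.
  The non-strays are consecutive, and only the first and last of them can be
  markers. So $x$ belongs to a run of more than $B/2-2q\geq B/4$ consecutive
  non-markers. Then the insertion is lonely, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:peel}
  $P\leq H+Q+3X+2M$.
\end{lemma}

\begin{proof}
  \textbf{Overflow peels.} Let $\Phi=\sum_w(L(w)-B/2)^+$. At the beginning of a
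  phase, $\Phi$ is at most the number of keys. It is not raised by a deletion, a
  doubling or a {\reorder}. By Lemma~\ref{lem:good}, it is not raised by a good
  insertion either. A bad arrival raises it by at most $1$, and an overflow peel
  lowers it by $q$. So overflow peels move at most $M+X$ keys.

  \textbf{Regular peels.} A {\em stay} is a maximal time interval, inside one
  phase, that a key spends in one node. Each key moved by a regular peel ends a
  stay as a stray. We count these stays according to how they begin.

  \textbf{Case 1:} The stay begins with the phase or with a bad arrival. There are
  at most $M+X$ such stays.

  \textbf{Case 2:} The stay begins with a good insertion. By Lemma~\ref{lem:good},
  the key starts as a non-stray. By Lemma~\ref{lem:stray}, it is counted by $H$.
  There are at most $H$ such stays.

  \textbf{Case 3:} The stay begins with a {\reorder}. Fix a {\reorder} that begins
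  at least one of the stays being counted, say that of a key $x$. Let $v$ be the
  relocated node and $q_0$ the value of $q$ at that time. The {\reorder} begins at
  most $q_0$ stays. We charge $q_0$ to events at $v$ during the stay of $x$. Node
  $v$ does not relocate during this stay, so different {\reorder} operations charge
  different events.

  If a marker is inserted into $v$ during the stay, it contributes at least $q_0$
  to $Q$. Otherwise, Lemma~\ref{lem:stray} shows that $x$ is a stray throughout its
  stay, so $v$ holds a marker throughout. The load of $v$ starts at no more than
  $q_0$, and it is at least $2q_0$ just before $x$ is peeled. So for every
  $j\in\{q_0+1,\ldots,2q_0\}$, some arrival raises the load of $v$ to $j$. If this
  arrival is an insertion, it is crowded, because $v$ then has at most $2q$ keys and
  one of them is a marker. Hence all these $q_0$ arrivals are bad.

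  Case~3 thus has at most $Q+X$ stays. Adding the bounds proves the lemma.
\end{proof}

\subsubsection{The cost of Park}

If the adversary knew where nodes are parked, it could delete their keys at once
and force a constant cost per deletion. The random key $g$ prevents this.

\begin{lemma}\label{lem:park}
  Suppose $n\geq4K^5\log K$. Then $\E[F]\leq21N/K$.
\end{lemma}

\begin{proof}
  Evictions occur only in periods with $\lambda>\lambda_0$. In such a period, let
  $W=2hn$. The {\em window} consists of the $2W+1$ keys within $W$ positions of $g$
  in the cyclic sorted order. By~(\ref{eq:scale}), $2W+1\leq5hn\leq5m/K$. The
  assumption on $n$ says that $B\leq W$.

  At a park, the $2h$ leftmost keys of the giver lie in the window. If the giver
  holds $g$, this follows from $\Max\leq B$. Otherwise, it follows because each node
  passed by the scan has fewer than $2h$ keys. So just after a park, both the giver
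  and the relocated node hold at least $h$ keys of the window.

  We next bound the number of keys that leave the window at one update, counting a
  deleted key of the window as leaving it. Consider the larger of the key sets before
  and after the update, and let $m'$ be its size. Its key of least rank is uniformly
  distributed. So $g$ changes with probability $1/m'$, and then at most $2W+1$ keys
  leave. If $g$ does not change, at most one key leaves, and only if the updated key
  lies in the window of the larger set. That event has probability $(2W+1)/m'$. The
  expected number of departures is therefore at most $10/K$. Let $Y$ be the number of
  deletions of keys that were in the window earlier in the same period. Each such key
  has departed at least once, so $\E[Y]\leq10N/K$.

  The first eviction of each node in each period contributes at most $6N/K^2$ to $F$
  in total, by Lemma~\ref{lem:scale}. Consider any other eviction of a node $v$. The
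  last {\reorder} that involved $v$, in either role, lies in the same period. Since
  then, $v$ has lost keys only by deletions, and it now has fewer than $\ell=h/2$.

  \textbf{Case 1:} That {\reorder} was a peel. It left $v$ with at least $q$ keys, so
  at least $q/2$ deletions have occurred at $v$ since. Charge $2h/q=2/K^3$ to each.

  \textbf{Case 2:} That {\reorder} was a park. It left $v$ with at least $h$ keys of
  the window, and at least $h/2$ of them have since been deleted at $v$. These
  deletions are counted by $Y$. Charge $2$ to each.

  In both cases the charges cover $h$. No deletion is charged twice, because each
  eviction of $v$ is followed at once by a {\reorder} of $v$. Hence
  \[
  \E[F]\leq 6N/K^2+2N/K^3+2\,\E[Y]\leq21N/K .
  \]
\end{proof}

We can now bound the total cost.

\begin{theorem}\label{thm:randupper}
  Let $K\geq16$ be a power of two, and suppose $n\geq4K^5\log K$. The algorithm has
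  imbalance ratio $64K^5\log K$ and makes at most one {\nbradj} and one {\reorder} per
  update. On every fixed sequence of $N$ insertions and deletions, its expected cost is
  at most
  \[
  \left(\frac12+O\Bigl(\frac1K\Bigr)\right)N+O(c_0n),
  \]
  where the hidden constants are absolute.
\end{theorem}

\begin{proof}
  The ratio is given by Theorem~\ref{thm:ratio}. By Lemma~\ref{lem:peel}
  and~(\ref{eq:X}),
  \[
  (1-6/K)P\leq H+Q+\tfrac32F+3U+2M .
  \]
  By Lemmas~\ref{lem:scale}, \ref{lem:hits} and~\ref{lem:park} and by~(\ref{eq:UQ}),
  the right side has expectation at most $N/2+70N/K+2c_0n$. Substitute the resulting
  bound on $\E[P]$, and the bound of Lemma~\ref{lem:park}, into~(\ref{eq:total}).
\end{proof}

\subsection{A deterministic version}

To remove the randomness, we use no markers, so that no node is ever ripe. We set
$B=2q$ and $\ell=h/K$, and we let {\park} take its $h$ keys from a maximum-loaded node.

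\begin{theorem}\label{thm:detupper}
  Let $K\geq16$ be a power of two. For every $n\geq2$, the deterministic version has
  imbalance ratio $8K^4$ and amortized cost $1+O(1/K)$ for insertions and deletions.
\end{theorem}

\begin{proof}
  Section~\ref{sec:ratio} applies unchanged and gives the ratio $4B/\ell=8K^4$.

  Suppose that there are $I$ insertions and $D$ deletions, and define $P$ and $F$ as
  before. First evictions in a period again contribute at most $6N/K^2$ to $F$. Before
  any other eviction of a node $v$, at least $h-\ell$ deletions have occurred at $v$
  since the last {\reorder} involving $v$. Hence $F\leq6N/K^2+D/(1-1/K)$.

  Handovers move $A\leq3P/(2K)+F/K$ keys. All peels are overflow peels, and each lowers
  $\sum_w(L(w)-q)^+$ by $q$. Inside a phase, only arrivals raise this sum, each by at
  most $1$. So $P\leq M+I+A$. The total cost is therefore at most
  $P+A+F\leq(1+O(1/K))(I+D)+O(c_0n)$.
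\end{proof}

\begin{corollary}
  The bounds~(\ref{eq:maindet}) and~(\ref{eq:mainrand}) hold for all sufficiently large
  $\sigma$ and all $n\geq\sigma$. In particular, if $\sigma\to\infty$ and
  $\sigma/n\to0$, then $\gamma_{\rm det}(\sigma,n)\to1$ and
  $\gamma_{\rm rand}(\sigma,n)\to1/2$.
\end{corollary}

\begin{proof}
  The lower bounds are Theorems~\ref{thm:detlower} and~\ref{thm:randlower}. For the upper
  bounds, apply Theorems~\ref{thm:detupper} and~\ref{thm:randupper}, each with the largest
  power of two $K$ for which its ratio is at most $\sigma$.
\end{proof}

\section{The cost in real networks}
\label{sec:real}

We have counted only data movement. Ranks and dividers are local data, and the coin is one
shared bit. However, the central server must supply more than in~\cite{GBG,CF}. Besides the
nodes of minimum and maximum load, {\balance} needs the current scale, the lightest adjacent
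pair, and the result of the scan in {\park}. We do not analyze the messages needed to
maintain this information without a server.

The ratio in Theorem~\ref{thm:randupper} is far larger than a real system would accept. The
theorem identifies the limiting cost and shows that no deterministic algorithm can reach it
on a large network. It does not give an improvement at ratios such as $4.237$ or $7.464$.
The optimal cost at a given small ratio remains open. So does the rate at which the
randomized cost approaches $1/2$, which our bounds place between $\sigma^{-2}$ and
$(\log\sigma/\sigma)^{1/5}$.

\end{document}
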